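# Learning from Positive Samples Without a Reference Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who sees only positive examples cannot, in the worst case, learn even a halfplane. Lee, Mehrotra, and Zampetakis [LMZ26, STOC] restore learnability by supplying unlabeled samples from a reference distribution that dominates the data distribution. Their running time is typically exponential in $1/\varepsilon$, and in their model no statistical-query algorithm runs in polynomial time even for simple classes [DIKM26].

We show that independence in the data can replace the reference, and that it also yields polynomial time. Our main theorem is a black-box reduction: *every class that is learnable with Massart noise is learnable from positive samples alone under every unknown product distribution, and every unknown Markov chain, over a finite alphabet.* The overhead is polynomial in the dimension, the alphabet size, $1/\varepsilon$, and the inverse mass of the positives. Nothing is assumed about the marginals or the transition probabilities.

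The method gives the following results.

1. **Halfspaces under every product distribution on $\mathbb R^d$** are learnable from positive samples in polynomial time, with arbitrary unknown marginals.
2. **Polynomial threshold functions**, and halfspaces over any known feature map, are learnable in polynomial time under unknown Markov chains and unknown log-concave product distributions. Every VC class is learnable there from polynomially many samples.
3. **Ising models under unknown truncation**, with an unknown bounded-degree graph and at any fixed temperature, can be list-decoded in polynomial time when the truncation set has constant mass and comes from a Massart-learnable class.

## 1 Introduction

Many data sets record only successes: admitted applicants, viable sequences, grammatical sentences. Natarajan [Nat87] turned this situation into a learning model.

**Definition 1 (Positive-Only Learning).** There is an unknown distribution $D$ on $\mathcal X$ and an unknown set $H$ in a known class $\mathcal H$. The learner receives independent samples from $P=D|_H$, the distribution $D$ conditioned on $H$. With probability $1-\delta$, it must output $\widehat H$ with $D(\widehat H\triangle H)\le\varepsilon$.

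With no assumption on $D$, almost nothing is learnable [Nat87, Shv90]. Lee, Mehrotra, and Zampetakis [LMZ26] show that every VC class becomes learnable if the learner can also sample a *reference* distribution with respect to which $D$ is smooth.

This leaves two gaps. First, the reference is a second source of data, and it must cover the negatives that the learner never sees. Second, their algorithm takes time $d^{\mathrm{poly}(1/\varepsilon)}$ even for halfspaces, and for statistical-query algorithms the exponent must grow with $1/\varepsilon$ [DIKM26]. To our knowledge, polynomial-time positive-only learners for halfspaces exist only when $D$ is known, can be sampled, or is Gaussian [Den98, DDS15, LMZ24].

> *Can general concept classes be learned in polynomial time from positive samples and nothing else, when the distribution is unknown?*

**Our Contribution.** The answer is yes under independence or Markov structure.

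1. **A black-box reduction (Theorem 3.1).** Under an unknown Markov chain, positive-only learning reduces to learning with Massart noise.
2. **Arbitrary real marginals (Theorem 3.2).** Halfspaces are learnable in polynomial time under every product distribution on $\mathbb R^d$.

**Roadmap.** Sections 1.1–1.3 describe the results and Section 1.4 the ideas. Formal statements are in Section 3, proofs in Section 4, and applications in Section 5.

### 1.1 Positive-Only Learning Without a Reference

The learner knows the form of the dependence in $D$, for instance that the coordinates are independent, but none of its probabilities. It receives no unlabeled samples. As in [KTZ19, LMZ24, LMZ26], the positives must not be too rare.

**Assumption 1 (Mass of Positives).** $D(H)\ge\alpha$ for a known $\alpha>0$.

### 1.2 Our Main Results

**Informal Theorem 1.1 (see Theorem 3.1).** *Suppose $\mathcal H$ is learnable in polynomial time with Massart noise. Then it is learnable from positive samples, under every Markov chain on $[k]^d$, in time $\mathrm{poly}(d,k,1/\alpha,1/\varepsilon)$.*

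Open Problem 1 of [LMZ26] asks for a reduction to agnostic learning in the model with a reference. Our reduction needs only Massart learning, which is weaker and, unlike agnostic learning, is known to be possible in polynomial time for halfspaces. The theorem therefore gives unconditional algorithms for halfspaces over any known feature map. These include decision lists and constant-degree polynomial threshold functions.

**Informal Theorem 1.2 (see Theorem 3.2).** *Halfspaces are learnable from positive samples, under every product distribution on $\mathbb R^d$, in time $\mathrm{poly}(d,1/\alpha,1/\varepsilon)$.*

The marginals may have atoms, gaps, and heavy tails. So the classical impossibility for halfplanes disappears once the coordinates are independent.

### 1.3 Generalizations and Applications to Truncated Statistics

A positive sample is a sample of $D$ truncated to an unknown set. Our algorithm also learns a generator for this truncated distribution (Corollary 5.1).

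For Ising models the dependence graph can be unknown too. We compute a list of $(d/\eta)^{O(\log(2/\alpha))}$ models, one of which has every parameter within $\eta$ of the truth (Theorem 5.2). A list is unavoidable, because truncation can erase parameters.

### 1.4 Technical Overview

#### 1.4.1 Challenges in Using Existing Approaches

**Issue I (A rough reference is not enough).** One could fit a model to the positives and use it as a reference, as in [LMZ24]. But truncation biases the fit, and smoothness alone does not give polynomial time [DIKM26]. A Massart learner can finish the job once the reference is pointwise accurate to a factor $1\pm\varepsilon$. Obtaining such a reference seems to require knowing $H$.

**Issue II ($D$ is not identifiable).** If $H$ is a slice $\{\sum_i x_i=d/2\}$, then tilting all coordinates equally leaves $P$ unchanged. Moreover, no two positives differ in exactly one coordinate, so the marginals cannot be estimated one at a time.

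#### 1.4.2 Our Approach: Capture and Recapture

Split a point as $(a,z)$, where $a$ is a block of coordinates and $z$ is its context. Suppose the two parts are independent under $D$. The contexts seen with a block value $a$ and those seen with a value $b$ are then two different selections from one population. The ratio of the two selection rates is exactly the correction that turns $P(a)/P(b)$ into $D(a)/D(b)$.

We compute this ratio without learning either selection. A Massart learner repeatedly cuts away a region that only one of the two samples occupies. When no cut is found in either direction, the ratio of the remaining masses is the answer (Lemma 4.3). This works whenever the two selections overlap.

Overlap comes from Assumption 1: by the Cauchy–Schwarz inequality, many large selections cannot be pairwise almost disjoint. Hence nearly all observed block values fall into polynomially many groups, and within each group we know $D$ up to one constant (Lemma 4.4). We never estimate the constants between groups, which disposes of Issue II.

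Finally, we combine blocks along a balanced tree and regroup at every node. The error grows by a constant factor per level, so only polynomially in total. At the root, each group comes with an almost exact reference, which disposes of Issue I.

### 1.5 Takeaways and Open Problems

Our assumption is incomparable with smoothness. We need no reference and run in polynomial time, but we require exact structure. We have not optimized the polynomials, and they are large.

**Open Problem 1.** Does the reduction extend to Gaussians with arbitrary unknown covariance, or to dense Ising models?

**Open Problem 2.** For bounded-degree Ising models that can be sampled, can $H$ be learned in time polynomial in $1/\alpha$?

### 1.6 Related Work

**Learning from Positive Samples.** With exact unlabeled data, Denis [Den98] reduces the problem to learning with one-sided noise. Under the uniform distribution, [DDS15] handles even exponentially small $\alpha$. With a Gaussian reference, [DIKM26] shows that the statistical-query exponent of $d$ for intersections of $t$ halfspaces is $\Theta(\log(t/\varepsilon))$.

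**Truncated Statistics.** The general algorithms for unknown truncation take time $d^{\mathrm{poly}(1/\varepsilon)}$ [KTZ19, LMZ24, LMZ26]. Polynomial time is known for axis-aligned boxes and for Gaussians truncated by a halfspace [LMZ24, LSSW26]. Vári-Kakas and Wiedmer [VW26] extend Gaussian parameter estimation to sets with a low-degree algebraic boundary. They use Gaussian integration by parts and do not learn the set. For Boolean product distributions, [FKT20] uses membership queries to the set; see also [CP26].

**Ideas We Build On.** Repeatedly removing regions that contain almost no positives comes from [LMZ26], and a similar loop appears in [KK21]. Intersecting hypotheses over a list of references is also from [LMZ26]. Reading a ratio of normalizing constants from an overlap underlies bridge sampling [MW96] and class-prior estimation [EN08]. Our tree follows the merge-and-reduce pattern [BS80], and the grouping resembles state merging for automata [CO94]. The new steps are the efficient two-sided ratio estimator and its use to compress an unknown truncated distribution.

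## 2 Preliminaries

**Notation.** For measures $\mu,\nu$, we say $\mu\le\nu$ *on* $F$ if $\mu(E)\le\nu(E)$ for all measurable $E\subseteq F$. We write $\mu\approx_w\nu$ if $e^{-w}\nu\le\mu\le e^w\nu$. For probability measures, this implies $\mu|_E\approx_{2w}\nu|_E$ and $d_{\rm TV}(\mu,\nu)\le w$. The errors $w$ add under products. Logarithms are natural unless marked.

**Definition 2 (Massart Learner).** A distribution of pairs $(x,y)$ is *$\eta$-Massart for $H$* if $\Pr[y\ne 1_H(x)\mid x]\le\eta$ almost surely. A *Massart learner* for $\mathcal H$ receives $\eta<1/2$, $\xi$, $\delta$, and samples from any such distribution with $H\in\mathcal H$. With probability $1-\delta$ it returns $h$ with $\Pr[h(x)\neq y]\le\eta+\xi$.

Up to factors $\mathrm{poly}(1/\xi,\log(1/\delta))$, we write $m_{\mathcal H}\geq 1$ for its sample size, and $T_{\mathcal H}$ for its running time and the time to evaluate $h$.

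**Fact 2.1 ([DGT19, DKT21, DTK23]).** *Halfspaces in $\mathbb R^r$ have a Massart learner with $m_{\mathcal H},T_{\mathcal H}=\mathrm{poly}(r)$.*

Here time counts arithmetic operations [DTK23]. In the bit model it is also polynomial in the bit length of the examples [DKT21]. For a general class, empirical risk minimization is a Massart learner with $m_{\mathcal H}=O(\mathrm{VC}(\mathcal H)+1)$.

**Conventions.** A procedure is *efficient in* some parameters if it uses $m_{\mathcal H}\cdot N$ samples and $\mathrm{poly}(T_{\mathcal H},N)$ time, where $N$ is polynomial in those parameters, $d$, and $\log(1/\delta)$.

Every step uses fresh samples. Probabilities are estimated by empirical frequencies, and conditional distributions are sampled by rejection. The Massart learner is stopped if it exceeds its time bound. By a union bound, with probability $1-\delta$:

- every estimate has its stated accuracy;
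- every rejection step ends within its time bound; and
- every call to the learner on a Massart input succeeds.

All statements below are made on this event.

## 3 Learning Model and Main Results

### 3.1 The Model

**Definition 3 ($k$-State Source).** Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, with known maps $\sigma_i:\mathcal X_i\to[k]$. Put $u_0=1$ and $u_i=\sigma_i(x_i)$. A distribution on $\mathcal X$ is a *$k$-state source* if the law of $x_i$ given $x_1,\dots,x_{i-1}$ depends only on $i$ and $u_{i-1}$.

Product distributions are the $1$-state sources. Markov chains on $[k]^d$, not necessarily time-homogeneous, are $k$-state sources with $\sigma_i$ the identity.

### 3.2 Main Results

In both theorems, Assumption 1 holds and $\mathcal H$ has a Massart learner.

**Theorem 3.1 (Reduction to Massart Learning).** *There is an algorithm, efficient in $k,1/\alpha,1/\varepsilon$, that learns $\mathcal H$ from positive samples under every Markov chain on $[k]^d$.*

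A subset of $\mathbb R^d$ is *unate* if its indicator is monotone in each coordinate, in a direction that may depend on the coordinate. Halfspaces are unate.

**Theorem 3.2 (Real-Valued Coordinates).** *There is an algorithm, efficient in $1/\alpha,1/\varepsilon$, that learns $\mathcal H$ from positive samples in each of the following cases:*

1. *$D$ is any product distribution on $\mathbb R^d$, and every set in $\mathcal H$ is unate.*
2. *$D$ is any product of log-concave densities, and $\mathcal H$ is arbitrary.*

Fact 2.1 and empirical risk minimization give the following.

**Corollary 3.3.** *Halfspaces are learnable from positive samples in time $\mathrm{poly}(d,1/\alpha,1/\varepsilon)$ under every product distribution. Under Markov chains and log-concave product distributions:*

- *halfspaces over $r$ efficiently computable features take time $\mathrm{poly}(r,d,k,1/\alpha,1/\varepsilon)$, where $r\le (d+1)^t$ for degree-$t$ polynomial threshold functions;*
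- *every class needs at most $(\mathrm{VC}(\mathcal H)+1)\cdot\mathrm{poly}(d,k,1/\alpha,1/\varepsilon)$ samples.*

## 4 Proofs of Main Results

**Outline of this section.** Section 4.1 builds three subroutines from the Massart learner. Section 4.2 proves the compression lemma. Sections 4.3 and 4.4 prove the two theorems.

### 4.1 Three Subroutines

**Lemma 4.1 (Cut).** *Let $A,B$ be distributions on a space $\mathcal Y$ that we can sample. Let $\pi:\mathcal Y\to\mathcal X$ be known, and let $c,\tau\in(0,1/2]$. There is a procedure $\mathsf{Cut}(A,B,\pi)$, efficient in $1/c,1/\tau$, that returns $\bot$ or a set $E$, such that:*

1. *Any returned set satisfies $A(E)\le\tau$ and $B(E)\ge c/4$.*
2. *Let $F=\pi^{-1}(H)$. If $A(F)=1$ and $B\le(1-c)A$ on $F$, then a set is returned.*

*Proof.* Put $\kappa=\tau/4$. Generate an example as follows. With probability $1-\kappa$, draw $y\sim A$ and output $(\pi(y),1)$. Otherwise draw $y\sim B$ and output $(\pi(y),0)$.

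Run the learner with $\eta=\kappa(1-2c/3)$ and $\xi=\kappa c/6$, and let $E=\{y:h(\pi(y))=0\}$. Estimate $A(E)$ within $\tau/4$ and $B(E)$ within $c/8$. Return $E$ if the first estimate is at most $3\tau/4$ and the second is at least $3c/8$. In every other case return $\bot$. This gives Item 1.

Under the hypothesis of Item 2, points outside $H$ always have label $0$. A point of $H$ has label $0$ with conditional probability at most
$$\frac{\kappa(1-c)}{1-\kappa+\kappa(1-c)}=\frac{\kappa(1-c)}{1-\kappa c}\le\eta .$$
So the input is $\eta$-Massart, and the error of $h$ satisfies
$$(1-\kappa)A(E)+\kappa(1-B(E))\le\kappa(1-c/2).$$
Hence $A(E)\le\tau/2$ and $B(E)\ge c/2$, and $E$ is returned. ∎

The next subroutine learns $H$ from an almost exact reference, and does no harm with a wrong one.

**Lemma 4.2 (Trim).** *Let $A,B$ be distributions on $\mathcal X$ that we can sample, and let $\beta,\gamma,c\in(0,1/4]$. There is a procedure $\mathsf{Trim}(A,B)$, efficient in $1/\beta,1/\gamma,1/c$, that returns a set $R$ with $A(R)\ge1-\gamma$. If $B(H)\ge\beta$ and $A\approx_w B|_H$ with $w\le1/4$, then also*
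$$B(R)\ge\beta/2\qquad\text{and}\qquad B(H\mid R)\ge1-c-2w .$$

*Proof.* Let $L=1+\lceil(4/c)\log(8/\beta)\rceil$ and $\tau=\gamma/L$. Start with $R=\mathcal X$ and repeat:

1. Estimate $B(R)$ within $\beta/8$, and stop if the estimate is below $\beta/4$.
2. Call $\mathsf{Cut}(A|_R,B|_R,\mathrm{id})$. Stop if it returns $\bot$. Otherwise remove the returned set from $R$.

Each removal starts with $B(R)\ge\beta/8$ and multiplies $B(R)$ by at most $1-c/4$. So there are at most $L$ removals, and $A(R)\ge1-\gamma$ throughout.

Under the additional hypothesis, $B(R)\ge\beta e^{-w}(1-\gamma)\ge\beta/2$ throughout. The loop therefore ends because $\mathsf{Cut}$ returns $\bot$. On $H$,
$$B|_R\ \le\ \frac{e^wB(H)A(R)}{B(R)}\,A|_R\ \le\ e^{2w}B(H\mid R)\cdot A|_R .$$
By Lemma 4.1(2), $e^{2w}B(H\mid R)>1-c$, which gives the claim. ∎

The third subroutine compares two different unknown selections.

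**Lemma 4.3 (Ratio).** *Let $A,B$ be distributions on $\mathcal Y$ that we can sample. Let $\pi_A,\pi_B:\mathcal Y\to\mathcal X$ be known, and let $\beta,c\in(0,1/2]$. Algorithm 1 is efficient in $1/\beta,1/c$ on every input.*

*Put $F_A=\pi_A^{-1}(H)$, $F_B=\pi_B^{-1}(H)$, and $O=F_A\cap F_B$. Suppose that $A(F_A)=B(F_B)=1$ and, for some unknown $\lambda_-\le\lambda_+$,*
$$A\ge e^{\lambda_-}B\ \text{ on }F_A,\qquad A\le e^{\lambda_+}B\ \text{ on }F_B .\tag{1}$$

1. *Any number returned lies in $[\lambda_--3c,\ \lambda_++3c]$.*
2. *If $\lambda_+-\lambda_-\le2$ and $A(O),B(O)\ge\beta$, then a number is returned.*

> **Algorithm 1: $\mathsf{Ratio}$.** Let $L=1+\lceil(4/c)\log(16/\beta^2)\rceil$, $\tau=\beta^2/(32L)$, and $R=\mathcal Y$. Repeat:
>
> 1. Compute estimates $\hat a,\hat b$ of $A(R),B(R)$ within $c\beta/16$. If either is below $\beta/2$, return $\bot$.
> 2. Call $\mathsf{Cut}(A|_R,B|_R,\pi_A)$ and $\mathsf{Cut}(B|_R,A|_R,\pi_B)$.
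> 3. If both return $\bot$, return $\log(\hat a/\hat b)$. Otherwise remove one of the returned sets from $R$.

*Proof.* Whenever Step 2 is reached, $A(R),B(R)\ge\beta/4$. Each removal multiplies $A(R)B(R)$ by at most $1-c/4$. So there are at most $L$ removals, and the algorithm is efficient.

**Proof of Item 1.** Let $\ell=\log(A(R)/B(R))$ for the final $R$. By (1),
$$B|_R\le e^{\ell-\lambda_-}A|_R\ \text{ on }F_A,\qquad A|_R\le e^{\lambda_+-\ell}B|_R\ \text{ on }F_B.$$
Both calls returned $\bot$, so both factors exceed $1-c\ge e^{-2c}$ by Lemma 4.1(2). Thus $\ell\in[\lambda_--2c,\lambda_++2c]$. The estimates have relative error at most $c/8$, so $|\log(\hat a/\hat b)-\ell|\le c$.

**Proof of Item 2.** Applying (1) to $O$ gives $e^{\lambda_-}\le1/\beta$ and $e^{\lambda_+}\ge\beta$. Since $\lambda_+-\lambda_-\le2$, on $O$ each of $A,B$ is at most $e^2/\beta\le8/\beta$ times the other.

Each removed piece of $R$ has mass at most $\tau$ under one of $A,B$. Its intersection with $O$ therefore has mass at most $8\tau/\beta$ under both. So $A(R),B(R)\ge\beta-8L\tau/\beta=3\beta/4$ throughout, and Step 1 never returns $\bot$. ∎

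### 4.2 Sketches and Their Compression

Let $D$ be a $k$-state source and let $I=\{i,\dots,j\}$ be an interval of coordinates. A *cell* of $I$ of *type* $(u,v)$ is an event
$$s=\{x:\ u_{i-1}=u,\ x_I\in C_s\},$$
where every $x_I\in C_s$ has $\sigma_j(x_j)=v$. Let $D_s$ be the law of $x_I$ given $s$. Writing $D$ as a product of transition kernels gives two properties for cells of positive mass.

- **(M1)** Given $s$, the block $x_I$ is independent of the context $z=x_{I^c}$. The law of $z$ depends only on the type of $s$.
- **(M2)** Let $s,t$ be cells of adjacent intervals, of types $(u,u')$ and $(u',v)$. Then $s\cap t$ is a cell of the union, and $D_{s\cap t}=D_s\otimes D_t$.

**Definition 4 (Sketch).** A *$(w,\gamma)$-sketch* of $I$ is a family of disjoint cells of total $P$-mass at least $1-\gamma$. Each cell has a membership test and a sampler for a distribution $Q_s$ on $C_s$, with $Q_s\approx_wD_s$ whenever $D(s)>0$. We call $\gamma$ the *loss*.

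A sketch says nothing about the masses $D(s)$ themselves.

**Lemma 4.4 (Compression).** *Let $w,\gamma\in(0,1/2]$. Given a $(w,\gamma_0)$-sketch with $m$ cells, Algorithm 2 returns an $(8w,\gamma_0+\gamma)$-sketch with at most*
$$W=\frac{128k^2}{\alpha\gamma^2}$$
*cells. It is efficient in $m,k,1/\alpha,1/\gamma,1/w$, counting each use of a given test or sampler as one step.*

> **Algorithm 2: $\mathsf{Compress}$.** Let $\beta=\alpha\gamma/4$ and $\vartheta=\beta\gamma/(16k^2)$.
>
> 1. Compute an estimate $\hat p_s$ of each $P(s)$ within $w\gamma/(64m)$. Discard the cells with $\hat p_s<\gamma/(8m)$.
> 2. For each ordered pair $s\ne t$ of remaining cells of the same type, define two distributions of triples $(a,b,z)$.
>    - Under $A$: $(a,z)\sim P|_s$ and, independently, $b\sim Q_t$.
>    - Under $B$: $(b,z)\sim P|_t$ and, independently, $a\sim Q_s$.
>
>    Run $\mathsf{Ratio}$ with $\pi_A=(a,z)$, $\pi_B=(b,z)$, overlap parameter $\beta/4$, and $c=w/3$. If it returns a number $\hat\lambda_{st}$, call $s$ *linked to* $t$. Every $t$ is linked to itself, with $\hat\lambda_{tt}=0$.
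> 3. While there is a remaining $t$ whose remaining linked cells have $\sum\hat p_s\ge\vartheta$, remove those cells and output their union as a new cell. Its sampler chooses $s$ with probability proportional to $\hat p_se^{\hat\lambda_{st}}$ and then samples $Q_s$.

*Proof.* A cell kept in Step 1 has $P(s)\ge\gamma/(16m)$, so $P|_s$ can be sampled efficiently. It also satisfies $|\log(\hat p_s/P(s))|\le w/4$. In particular $\sum\hat p_s\le2$, so at most $2/\vartheta=W$ cells are output.

For a cell $s$ with context law $\nu$, put
$$g_s(z)=\Pr_{a\sim D_s}[(a,z)\in H],\qquad g_s=\mathbb E_{z\sim\nu}\,g_s(z)=D(H\mid s).$$
Then
$$P(s)=D(s)\,g_s/D(H).\tag{2}$$

**Step A (The new samplers are accurate).** Fix a pair in Step 2 and let $M=D_s\otimes D_t\otimes\nu$. By (M1),
$$A\approx_w\frac{1_{F_A}}{g_s}\,M,\qquad B\approx_w\frac{1_{F_B}}{g_t}\,M .\tag{3}$$
So (1) holds with $\lambda_\pm=\log(g_t/g_s)\pm2w$. By Lemma 4.3(1), every link satisfies $|\hat\lambda_{st}-\log(g_t/g_s)|\le3w$.

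By (2), the weight $\hat p_se^{\hat\lambda_{st}}$ is within a factor $e^{13w/4}$ of $D(s)\cdot g_t/D(H)$. The factor $g_t/D(H)$ does not depend on $s$. So the normalized weights are within a factor $e^{13w/2}$ of the true conditional probabilities of the cells in the union. Adding the error $w$ of each $Q_s$ gives accuracy $8w$.

**Step B (Many pairs are linked).** Call a cell *good* if $g_s\ge\beta$. For good cells of one type that survive Step 1, define
$$\rho_{st}=\frac{\mathbb E_{z\sim\nu}[g_s(z)g_t(z)]}{g_sg_t}\in[0,1/\beta].$$
For $s\ne t$ the numerator equals $M(O)$. If $\rho_{st}\ge1/2$, then (3) gives $A(O),B(O)\ge e^{-w}\beta/2\ge\beta/4$. So $s$ is linked to $t$ by Lemma 4.3(2).

Let $\mathcal F$ be any nonempty family of such cells, of total mass $P(\mathcal F)$. Draw $s,t\in\mathcal F$ independently, with probabilities proportional to their $P$-masses. Then
$$\mathbb E\,\rho_{st}=\mathbb E_z\Big[\Big(\mathbb E_s\frac{g_s(z)}{g_s}\Big)^2\Big]\ge\Big(\mathbb E_s\mathbb E_z\frac{g_s(z)}{g_s}\Big)^2=1 .$$
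Since $\rho_{st}\le1/\beta$, it follows that $\Pr[\rho_{st}\ge1/2]\ge\beta/2$. Hence for some $t\in\mathcal F$, the cells of $\mathcal F$ linked to $t$ have mass at least $\beta P(\mathcal F)/2$.

**Step C (Little mass is lost).** There are three sources of loss.

- Step 1 discards mass at most $\gamma/4$.
- By (2) and disjointness, the cells that are not good have total mass at most $\beta/\alpha=\gamma/4$.
- Let $\mathcal F$ be the good cells of one type left after Step 3. Step B and the stopping rule give $\beta P(\mathcal F)/2\le2\vartheta$, so $P(\mathcal F)\le\gamma/(4k^2)$. There are at most $k^2$ types.

The total is below $\gamma$. ∎

### 4.3 Proof of Theorem 3.1

**Proposition 4.5.** *Let $D$ be a $k$-state source satisfying Assumption 1. Suppose that, for all $w,\gamma$, we can construct a $(w,\gamma)$-sketch of each single coordinate, efficiently in $k,1/\alpha,1/w,1/\gamma$. Suppose also that its size and the cost of its tests and samplers are polynomial in these parameters and $d$. Then $H$ can be learned efficiently in $k,1/\alpha,1/\varepsilon$.*

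*Proof.* Assume $\varepsilon\le1$ and set
$$w=\frac{\varepsilon}{20},\qquad\gamma=\frac{\varepsilon}{10d},\qquad w_0=\frac{w}{16^{\lceil\log_2d\rceil}}\ge\frac{\varepsilon}{320d^4}.$$

**Step A (Building a sketch of all coordinates).** Arrange the coordinates, in order, as the leaves of a binary tree of height $\lceil\log_2d\rceil$. Give each leaf a $(w_0,\gamma)$-sketch.

At an internal node, intersect all pairs of cells of the two children whose states match, and use product samplers. A point covered by both children's sketches lies in one of these intersections. So by (M2), the accuracies add and the losses add. Then apply Lemma 4.4.

By induction, a node of height $h$ has accuracy $16^hw_0$. The root has accuracy $w$ and loss at most $(2d-1)\gamma\le\varepsilon/5$.

Let $m$ be the maximum of $W$ and the sizes of the leaf sketches. Each call to $\mathsf{Compress}$ receives at most $m^2$ cells. Membership is decided bottom-up, with one table lookup per node. Sampling proceeds top-down, with one call to a sampler at each leaf. So the construction is efficient.

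**Step B (Learning within each cell).** At the root, $D_s=D|_s$. Estimate each $P(s)$ within $\gamma/(2m)$, and discard the cells whose estimate is below $\gamma/m$. This loses mass at most $2\gamma$.

By (2), a remaining cell satisfies
$$Q_s(H)\ge e^{-w}\alpha P(s)\ge\frac{\alpha\gamma}{4m}.$$
Moreover $P|_s=D_s|_H\approx_{2w}Q_s|_H$. Let $R_s=\mathsf{Trim}(P|_s,Q_s)$, with parameters $\beta=\alpha\gamma/(4m)$, $\gamma$, and $c=w$. Lemma 4.2 gives
$$P(R_s\mid s)\ge1-\gamma,\qquad Q_s(H\mid R_s)\ge1-5w .\tag{4}$$

Output $\widehat H=\bigcup_s(s\cap R_s)$. The false negatives satisfy
$$D(H\setminus\widehat H)\le P(\mathcal X\setminus\widehat H)\le\varepsilon/5+3\gamma\le\varepsilon/2.$$
The false positives satisfy
$$D(\widehat H\setminus H)\le\sum_sD(s)\,e^wQ_s(R_s\setminus H)\le6w\le\varepsilon/2 .\qquad∎$$

*Proof of Theorem 3.1.* For coordinate $i$, take the at most $k^2$ cells $\{u_{i-1}=u,\ x_i=v\}$. Each $C_s$ is a single point, so its sampler is exact, and no mass is lost. Apply Proposition 4.5. ∎

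### 4.4 Proof of Theorem 3.2

Here $k=1$. By Proposition 4.5, it suffices to construct a $(w,O(\gamma))$-sketch of one coordinate $i$, for small $w$ and $\gamma$. Let $\mu$ and $P_i$ be the $i$-th marginals of $D$ and $P$. Let $\nu$ be the law of the other coordinates under $D$, and put
$$g(a)=\Pr_{z\sim\nu}[(a,z)\in H],\qquad\text{so that}\qquad P_i=\frac{g}{D(H)}\,\mu .$$

**Case A (Unate sets, arbitrary marginals).** The function $g$ is monotone. On an interval where $g$ is nearly constant, the positives themselves are nearly exact samples from $\mu$. We use $\mathsf{Ratio}$ to certify such intervals.

*Quantiles.* Let $\beta=\alpha\gamma/2$ and $m=\lceil24\log(1/\beta)/(w\gamma)\rceil$. By the Dvoretzky–Kiefer–Wolfowitz inequality, empirical quantiles give points $q_1\le\dots\le q_{m-1}$ with
$$P_i(x<q_j)\le\frac{j+1/4}{m},\qquad P_i(x\le q_j)\ge\frac{j-1/4}{m}.$$
Each closed interval $J_j=[q_j,q_{j+1}]$ then has mass at least $1/(2m)$. Each open interval $(q_j,q_{j+1})$, and each of the two open tails, has mass at most $2/m$.

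If $\gamma m\le j\le(1-\gamma)m$, both closed half-lines at $q_j$ have $P_i$-mass at least $\gamma/2$. On one of them $g\le g(q_j)$, so $g(q_j)\ge\beta$. Call $j$ *central* if $j-1,\dots,j+2$ all lie in this range. For consecutive indices in the range, put
$$\ell_j=|\log g(q_{j+1})-\log g(q_j)|.$$
By monotonicity, $\sum_j\ell_j\le\log(1/\beta)$.

*The test.* For a central $j$, define two distributions of triples $(a,b,z)$.

- Under $A$: $(a,z)\sim P$ conditioned on $a\in J_{j-1}$ and, independently, $b\sim P_i|_{J_{j+1}}$.
- Under $B$: $(b,z)\sim P$ conditioned on $b\in J_{j+1}$ and, independently, $a\sim P_i|_{J_{j-1}}$.

Run $\mathsf{Ratio}$ with $\pi_A=(a,z)$, $\pi_B=(b,z)$, overlap parameter $1/2$, and $c=w/12$. *Accept* $j$ if it returns a number of absolute value at most $w/2$.

For $a\in J_{j-1}$ and $b\in J_{j+1}$, the densities of $A$ and $B$ with respect to $\mu\otimes\mu\otimes\nu$ are
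$$\frac{1_H(a,z)\,g(b)}{Z}\quad\text{and}\quad\frac{1_H(b,z)\,g(a)}{Z},\qquad\text{where } Z=\int_{J_{j-1}}g\,d\mu\cdot\int_{J_{j+1}}g\,d\mu .$$
Suppose $1_H$ is nondecreasing in coordinate $i$; the other case is symmetric. Then (1) holds with $\lambda_-=\ell_j$ and $\lambda_+=\ell_{j-1}+\ell_j+\ell_{j+1}$.

*Accepted intervals are accurate.* If $j$ is accepted, Lemma 4.3(1) gives $\ell_j\le w$. Hence $P_i|_{(q_j,q_{j+1})}\approx_w\mu|_{(q_j,q_{j+1})}$ whenever this interval has positive mass.

*Most intervals are accepted.* Suppose $\lambda_+\le w/4$. Since $a\le b$, we have $F_A\subseteq F_B$. Thus $A(O)=1$ and $B(O)\ge e^{-\lambda_+}\ge1/2$, and Lemma 4.3 shows that $j$ is accepted. At most $12\log(1/\beta)/w$ central indices have $\lambda_+>w/4$. Their open intervals have total mass at most $\gamma$.

*The sketch.* Take the distinct points $q_j$ as cells, with exact samplers. Estimate the mass of each accepted open interval within $\gamma/(2m)$, and add it as a cell if the estimate is at least $\gamma/m$. Its sampler draws from $P_i$ by rejection. The non-central, rejected, and light intervals have total mass $O(\gamma)$.

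**Case B (Arbitrary sets, log-concave marginals).** Use empirical quantiles to choose $l<r$ so that each tail outside $[l,r]$ has $P_i$-mass between $\gamma/2$ and $\gamma$. Each tail then has $\mu$-mass at least $\beta=\alpha\gamma/2$.

Let $f$ and $G$ be the density and distribution function of $\mu$. The function $\phi=f\circ G^{-1}$ is nonnegative and concave on $(0,1)$, since $\phi'(G(x))=(\log f)'(x)$ almost everywhere. Let $K=\sup\phi$. Concavity gives $\phi\ge\beta K$ and $|\phi'|\le K/\beta$ on $[\beta,1-\beta]$.

The first bound gives $r-l\le1/(\beta K)$. The second shows that $\log f$ is $(K/\beta)$-Lipschitz on $[l,r]$. Split $[l,r]$ into $\lceil1/(\beta^2w)\rceil$ equal intervals. On each, $\log f$ varies by at most $w$, so the uniform distribution is a $w$-accurate sampler. The loss is at most $2\gamma$. ∎

## 5 Applications to Truncated Statistics

### 5.1 Learning the Truncated Distribution

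**Corollary 5.1.** *In the setting of Theorem 3.1, one can efficiently construct a sampler, which uses no further data, for a distribution within total variation distance $\varepsilon$ of $P$.*

*Proof.* Run the algorithm of Proposition 4.5. The sampler chooses a remaining root cell $s$ with probability proportional to its estimated $P$-mass. It then samples $Q_s|_{R_s}$ by rejection, which is efficient by Lemma 4.2.

By (4), the consecutive distances in the sequence
$$Q_s|_{R_s},\qquad Q_s|_{R_s\cap H},\qquad D_s|_{R_s\cap H},\qquad P|_s$$
are at most $5w$, $2w$, and $\gamma$. The estimated masses have total error at most $\gamma/2$, and the remaining cells miss mass $O(\varepsilon)$. The total distance is $O(\varepsilon)$. Rescale $\varepsilon$. ∎

### 5.2 Ising Models with an Unknown Graph

Fix constants $\Delta$ and $\Lambda$. Let $\mathcal I$ be the family of distributions on $\{\pm1\}^d$ of the form
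$$D(x)\propto\exp\Big(\sum_{u<v}J_{uv}x_ux_v+\sum_v\theta_vx_v\Big),$$
where the graph of nonzero couplings has maximum degree at most $\Delta$ and all parameters lie in $[-\Lambda,\Lambda]$. Hidden constants in this section depend on $\Delta$ and $\Lambda$.

**Theorem 5.2.** *Let $D\in\mathcal I$, let Assumption 1 hold, and let $\mathcal H$ have a Massart learner.*

1. *For $\eta\le1/2$, one can compute from positive samples a list of models in $\mathcal I$, one of which has every parameter within $\eta$ of the corresponding parameter of $D$. The list has size at most $N=(d/\eta)^{O(\log(2/\alpha))}$, and the algorithm is efficient in $N$.*
2. *Suppose the models in $\mathcal I$ can be sampled to total variation error $\xi$ in time $\mathrm{poly}(d,\log(1/\xi))$. Then, for $\varepsilon\le 1/2$, $H$ can be learned efficiently in $(d/\varepsilon)^{O(\log(2/\alpha))}$.*

Glauber dynamics supplies such a sampler when $\Delta\tanh\Lambda<1$ [BD97]. Item 1 needs no sampler.

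The exponent $\log(1/\alpha)$ in the list size is necessary. If all couplings vanish and $H$ fixes $\Theta(\log(1/\alpha))$ spins, then their fields have no effect on $P$.

**Frames and Probes.** Given all other spins, each spin takes each value with probability at least $p_0=1/(1+e^{2\Lambda(\Delta+1)})$.

A *frame* $(U,V,\omega)$ consists of disjoint vertex sets $U,V$ and a pattern $\omega\in\{\pm1\}^V$, such that all neighbors of $U$ lie in $U\cup V$. Its *density* is $D(H_U\mid x_V=\omega)$, where $H_U$ is the set of points that can be moved into $H$ by changing only $x_U$.

A *probe* $(v,S,y)$ consists of a vertex $v\notin U\cup V$, a set $S$ of at most $2\Delta$ other vertices outside $U\cup V$, and a pattern $y\in\{\pm1\}^S$. It is *valid* if $V\cup S$ contains all neighbors of $v$.

For a valid probe, condition on $x_V=\omega$ and $x_S=y$. The spins $z$ outside $U\cup V\cup S\cup\{v\}$ are then independent of $(x_U,x_v)$. Let $\nu$ be their law, and define
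$$G_\pm(a)=\{z:\ (x_U=a,\ x_v=\pm1,\ \omega,\ y,\ z)\in H\},\qquad G_\pm=\bigcup_aG_\pm(a).$$

The next lemma says that a flip of any spin outside the frame can be compensated by changing a few spins inside it.

**Lemma 5.3.** *For some known $r=O(\log(2/\alpha))$ with $r\le d$, there is a frame with $|U|+|V|\le r$ in which every valid probe has $\nu(G_+\cap G_-)\ge\alpha/4$.*

*Proof.* Start with the empty frame, whose density is at least $\alpha$. Suppose the current frame has density $\rho\ge\alpha$, and some valid probe has $\nu(G_+\cap G_-)<\rho/4$. Put $\rho_y=D(H_U\mid\omega,y)$. Each value of $x_v$ has conditional probability at most $1-p_0$, so
$$\rho_y\le(1-p_0)\,\nu(G_+\cup G_-)+p_0\,\nu(G_+\cap G_-).$$

*Case A: $\rho_y\ge(1-p_0/4)\rho$.* The frame $(U\cup\{v\},V\cup S,(\omega,y))$ has density
$$\nu(G_+\cup G_-)\ge\frac{1-p_0/2}{1-p_0}\,\rho\ge(1+p_0/2)\rho.$$

*Case B: $\rho_y<(1-p_0/4)\rho$.* The density $\rho$ is an average of the numbers $\rho_{y'}$, in which $y$ has weight at least $p_0^{2\Delta}$. So for some $y'$, the frame $(U,V\cup S,(\omega,y'))$ has density at least $(1+p_0^{2\Delta+1}/4)\rho$.

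Each step adds at most $2\Delta+1$ vertices and multiplies the density by a constant larger than one. Densities are at most one, so the process stops after $O(\log(2/\alpha))$ steps. ∎

*Proof of Theorem 5.2.* Set
$$\beta=\frac{\alpha}{4^{r+1}},\qquad\vartheta=\frac{\beta p_0^{\,r+2\Delta+1}}{2},\qquad\zeta=\frac\eta4,\qquad c=\frac{\zeta}{4+2(r+1)(\Delta+1)}.$$

**Step A (Guessing).** Enumerate all triples $(U,V,\omega)$ with $|U|+|V|\le r$. Also enumerate the fields of $U\cup V$, the edges touching $U\cup V$, and the couplings on those edges. Values are taken from the grid $c\mathbb Z\cap[-\Lambda,\Lambda]$.

There are $(d/\eta)^{O(r)}$ guesses, and each will produce at most one model. We analyze the guess consisting of the frame from Lemma 5.3 and the true parameters rounded toward zero.

**Step B (Measuring).** For each probe and each pair $a_+,a_-\in\{\pm1\}^U$, let
$$E_\pm=\{x_U=a_\pm,\ x_v=\pm1,\ x_V=\omega,\ x_S=y\}.$$
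Compute estimates $\hat p_\pm$ of $P(E_\pm)$ within $c\vartheta/8$. If both are at least $\vartheta$, run $\mathsf{Ratio}$, with parameters $\beta$ and $c$, on the laws $A,B$ of $z$ under $P|_{E_+}$ and $P|_{E_-}$. The maps $\pi_A,\pi_B$ fill in the two patterns. If a number $\hat\lambda$ is returned, record the *measurement* $\hat\lambda+\log(\hat p_+/\hat p_-)$.

For a valid probe, $A=\nu|_{G_+(a_+)}$ and $B=\nu|_{G_-(a_-)}$. So (1) holds with
$$\lambda_-=\lambda_+=\log\frac{\nu(G_-(a_-))}{\nu(G_+(a_+))}.$$
Also $P(E_\pm)=D(E_\pm)\,\nu(G_\pm(a_\pm))/D(H)$. Hence any measurement is within $4c$ of
$$\log\frac{D(E_+)}{D(E_-)}=\Phi(a_+)-\Phi(a_-)+2\sum_{u\in V}J_{uv}\omega_u+2\Big(\theta_v+\sum_{u\in S}J_{uv}y_u\Big).\tag{5}$$
Here $\Phi(a)$ is the sum of the terms of the exponent that involve $U$, evaluated at $x_U=a$ and $x_V=\omega$.

Every valid probe yields at least one measurement. Indeed, by Lemma 5.3 and a union bound over the at most $4^r$ pairs, some pair has $\nu(G_+(a_+)\cap G_-(a_-))\ge\beta$. For this pair $P(E_\pm)\ge2\vartheta$, and Lemma 4.3(2) applies.

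**Step C (Decoding each vertex).** A *candidate* for $v\notin U\cup V$ consists of a set $S_0$ of at most $\Delta$ other vertices outside $U\cup V$, together with grid values for $\theta_v$ and $(J_{uv})_{u\in S_0}$. With the guess from Step A, it predicts a value for (5) at every probe $(v,S,y)$ with $S\supseteq S_0$. Call the candidate *consistent* if all measurements at these probes are within $\zeta$ of their predictions. Choose a consistent candidate for each $v$ by exhaustive search, and abandon the guess if there is none.

The rounded true candidate is consistent. All of its probes are valid, and rounding changes (5) by at most $2c(r+1)(\Delta+1)=\zeta-4c$.

Now take any consistent candidate, and let $S$ be the union of its set $S_0$ with that of the true candidate. For every $y\in\{\pm1\}^S$, the probe $(v,S,y)$ is valid and so has a measurement. Both candidates predict this measurement within $\zeta$. Their affine functions $\theta_v+\sum_{u\in S}J_{uv}y_u$ therefore differ by at most $\zeta$ at every $y$. Averaging against $1$ and against each $y_u$ shows that their coefficients differ by at most $\zeta$. So every decoded parameter is within $2\zeta$ of the truth.

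For each pair of vertices outside $U\cup V$, take the coupling decoded at the smaller endpoint. Set it to zero if its magnitude is at most $2\zeta$. Keep the resulting model if it belongs to $\mathcal I$. For the guess under analysis, the resulting graph is a subgraph of the true graph, and all errors are at most $4\zeta=\eta$. This proves Item 1.

**Step D (Learning the set).** Let $w=\varepsilon/20$ and apply Item 1 with $\eta=w/(2d(\Delta+1))$. The accurate model $D'$ differs from $D$ in at most $d(\Delta+1)$ parameters, so $D'\approx_wD$.

For every model $Q$ in the list, run $\mathsf{Trim}(P,Q)$ with $\beta=\alpha/4$, $\gamma=\varepsilon/(4N)$, and $c=w$. Choose $\xi$ small enough that, except with probability $\delta$, all draws can be coupled to exact samples. Output the intersection of the returned sets.

Each returned set misses $P$-mass at most $\gamma$, so the false negatives have mass at most $\varepsilon/4$. The set returned for $D'$ has false positives of $D$-mass at most $6w$, as in Proposition 4.5. The intersection can only have fewer. The total error is below $\varepsilon$. Rescaling $\delta$ completes the proof. ∎
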